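# How Large Must a Study Be? An Undecidability Theorem for Piecemeal Causal Inference

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Suppose that researchers know the true causal graph, that no variable is hidden, and that they can carry out every observational study involving at most *k* variables. How large must *k* be for the results to determine the effect of one variable on another? This article considers strictly positive distributions over variables with finitely many values, with no bound on the number of values. I prove that the least sufficient *k* cannot be computed from the graph, and that no algorithm can overestimate it by only a fixed factor smaller than 4/3. The question whether studies of size *k* suffice is undecidable for each sufficiently large fixed *k*, even under the Causal Markov and Faithfulness conditions. By contrast, for almost every choice of a graph, a cause, and one of its effects, the least size is exactly two more than the number of direct causes of the treatment.

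## 1 Introduction

An agency that wants to know whether a drug prevents strokes must decide what to measure. Hundreds of factors bear on who takes the drug and who has a stroke, and only some of them can be recorded for any one patient. The agency can, however, fund many studies, each recording different factors. Before spending anything, it would like to know how large those studies need to be.

Mayo-Wilson ([2014]) introduced a natural idealization of this predicament: all studies of at most *k* variables are available, and no larger ones are. He showed that the conditional independencies found in such studies often fail to determine the causal graph, and Kocaoglu ([2023]) later characterized the graphs that they cannot tell apart. Mayo-Wilson set aside two matters. One was the information that studies contain beyond their independencies. The other was the strength of causal connections, which is what the agency wants to know. This article takes up both.

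Much is known about determining an effect once the graph is given. If there is a single study, the do-calculus of Pearl ([1995]) is complete, and an efficient algorithm decides whether the effect is determined, even when some variables are hidden (Huang and Valtorta [2006]; Shpitser and Pearl [2006]). For several studies that record different variables, Lee and Bareinboim ([2020]) and Tikka, Hyttinen, and Karvanen ([2021]) give sound procedures. Kivva, Novik, and Kiyavash ([2026]) show that the do-calculus is incomplete when the inputs are arbitrary observational and experimental marginals.

A negative result about arbitrary lists of studies invites a reply: the list was badly chosen. One might hope that the trouble disappears when researchers perform every study they can afford, or at any rate when they also have a modest margin of extra resources.

I show that both hopes fail. Throughout, distributions are strictly positive, and variables have finite but otherwise unrestricted sets of values. Under these assumptions, for every large enough *k*, no algorithm can distinguish problems solved by the studies of size *k* from problems left unsolved by all studies nearly one-third larger (Theorem 1). Thus no sound, effective extension of the do-calculus can close the gap.

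Section 2 states the problem. Section 3 states the main theorem and explains the two results from which it follows. Section 4 draws consequences and determines the required study size in the typical case. Appendix A collects definitions and known results, and Appendix B contains the proofs.

## 2 Causal Effects from Observational Data

A causal graph is a directed acyclic graph. A *model* on it supplies a finite set of values for each variable, together with a strictly positive distribution for that variable given its direct causes. The product of these distributions is the observational distribution, which therefore satisfies the Causal Markov condition. The *effect* of $x$ on $y$, written $P(y\mid do(x))$, is obtained by deleting the factor for $x$, fixing the value of $x$, and summing over all the other variables except $y$.

I assume that a study reveals the exact joint distribution of the variables it measures. Say that the effect of $x$ on $y$ is *$k$-determined* in $G$ if any two models on $G$ that have the same value sets, and that agree on all studies of at most $k$ variables, agree on the effect. Let

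$$k^*(G,x,y)$$

be the least such $k$. Restricting attention to models that satisfy the Faithfulness condition does not change this number (Lemma 1).

The number is always finite. Suppose $y$ is a descendant of $x$, and $x$ has $d$ direct causes $z=(z_1,\dots,z_d)$. The familiar adjustment formula

$$P(y\mid do(x))=\sum_z P(z)\,P(y\mid x,z) \tag{1}$$

shows that $k^*\le d+2$. Combining studies can do far better. If $x$ influences $y$ only through a mediator whose sole direct cause is $x$, then three variables suffice, however many common causes $x$ and $y$ have.

## 3 Piecemeal Inference of Causal Effects

Studies can be combined in unexpected ways. Consider a chain $A\to B\to C\to D$, and suppose only the pairs $\{A,C\}$, $\{B,C\}$, and $\{B,D\}$ have been studied. Write the joint table of $B$ and $C$ as a matrix $N$. The other two tables have the forms $FN$ and $NH$, and the table for $A$ and $D$ is $FNH$. For any matrix $N^-$ with $NN^-N=N$,

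$$FNH=(FN)\,N^-\,(NH).$$

So the effect of $A$ on $D$ is determined, although $F$ and $H$ need not be. Identities of this sort are used in learning hidden Markov models (Hsu *et al.* [2012]).

This ingenuity is needed only because the wrong pairs were studied. Anyone who could afford all pairs would measure the three links of the chain and multiply. The example thus suggests that $k^*$ should be a tidy graphical quantity. It is not.

**Theorem 1:** There is a constant $C$ with the following property. For each integer $k>3C$, no algorithm that is given a causal graph $G$ and variables $x,y$ can distinguish the cases

$$k^*(G,x,y)\le k \qquad\text{and}\qquad k^*(G,x,y)\ge \tfrac43k-C.$$

This remains so if every variable has at most $Ck$ direct causes.

The underdetermination in the second case is of a kind that matters. For the graphs I construct, there are two faithful models that agree on every study of fewer than $\frac43k-C$ variables, and a change of treatment that raises the probability of a certain outcome in one model and lowers it in the other.

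The proof passes through an algebraic problem. Take an undirected network and place an array of real numbers at each node, with one index for each link at that node. The *contraction* of a set of nodes is found by multiplying their arrays and summing over the indices of the links inside the set. Matrix multiplication is the simplest case.

Now designate some connected sets of nodes as *patches*. The resulting *patch system* is *rigid* if the contractions of the patches always determine the contraction of the whole network. Its *width* is the largest number of links leaving a patch. Its *bulk* bounds the number of nodes in a patch, and the numbers of patches and links at a node. Appendix A gives the exact definitions.

The first step shows that performing all studies of a given size can be just as intricate as being handed an arbitrary list of patches.

**Theorem 2:** For all positive integers $q$ and $D$ there is a constant $C_0$ with the following property. From a patch system of width at most $q$ and bulk at most $D$, and a positive integer $L$, one can compute a causal graph $G$ and variables $x,y$ such that:

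1. If the system is rigid, then $k^*(G,x,y)\le qL+C_0$.
2. If it is not rigid, then $k^*(G,x,y)\ge(q+1)L$.

Every variable of $G$ has at most $C_0L$ direct causes.

Here is the idea. Each link becomes a block of $L$ variables, and each node becomes an intermediate outcome. A chain of mediators leads from the treatment to that outcome, with one mediator for each patch containing the node. The chain is confounded in such a way that the outcome can look like pure noise.

Each mediator acts as a lock. A study can remove the confounding at the mediator by measuring its key, which consists of $q$ blocks and includes those on the boundary of the patch. A study of fewer than $(q+1)L$ variables can hold only one key, and having paid for the key it cannot afford a block inside the patch. So it learns the contraction of that patch, but it cannot take the patch apart.

The smaller the width, the larger the ratio $(q+1)/q$. The second step shows that width three is enough for undecidability, and this is the source of the ratio 4/3.

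**Theorem 3:** There is a constant $D$ such that rigidity is undecidable for patch systems of width at most three and bulk at most $D$, even when the network is a single cycle with pendant nodes attached.

Two assignments of arrays that agree on overlapping arcs of the cycle are related by certain invertible matrices. Each pendant node imposes one equation on those matrices. Enough such equations express an undecidable question about the finite quotients of a group.

Several ingredients are borrowed. The parity construction inside the lock adapts the counterexamples of Shpitser and Pearl ([2006]), and the blocks use ordinary additive secret sharing. Comparing two rings of matrices by a change of basis is standard in the theory of matrix product states (Pérez-García *et al.* [2007]). Conjugacy relations among involutions, together with a distinguished sign, are used for undecidability by Slofstra ([2019]). The undecidability of implication among conditional independencies (Li [2023]) is a different result, and it plays no role here.

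## 4 The Extent and Frequency of the Problem

How much does the absence of an algorithm cost?

**Corollary 1:** Let $C$ be as in Theorem 1.

1. For each $k>3C$, it is undecidable whether an effect is $k$-determined.
2. For no $r<4/3$ is there an algorithm that always returns a number between $k^*$ and $rk^*$.
3. Take any effectively axiomatized theory that proves only true statements of the form '$k^*(G,x,y)\le j$'. For each $k>3C$, there are infinitely many triples with $k^*(G,x,y)\le k$ for which the theory proves no such statement with $j<\frac43k-C$.

The third part applies to the do-calculus and to every sound, effective extension of it. An agency that insists on a proof in such a system that its studies will suffice must sometimes commission studies about one-third larger than necessary.

How often does this happen? Counting all graphs equally, as Mayo-Wilson does, the answer is reassuring in one respect and discouraging in another.

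**Theorem 4:** Choose a causal graph $G$ uniformly from those on $n$ labelled variables, and independently choose distinct variables $x,y$ uniformly. The probability that $x$ is an ancestor of $y$ tends to $1/2$. Conditional on this event, with probability tending to one,

$$k^*(G,x,y)=d+2,$$

where $d$ is the number of direct causes of $x$.

So the required size is usually easy to calculate. But this is because piecemeal inquiry usually saves nothing in study size. The one study used in formula (1) suffices, and all the smaller studies taken together do not. Uniformly chosen graphs are dense, however, and the theorem says nothing about frequency among sparse graphs. For fixed $k$, the graphs in Theorem 1 are sparse.

## 5 Conclusion

Knowing the causal graph, being able to measure every variable, and coordinating all studies of a given size do not together yield a method for telling whether an effect can be learned. Three questions remain.

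First, I do not know whether 4/3 is the best constant in Theorem 1. Second, $C$ depends on a group with an undecidable decision problem, and I have not tried to make it small. It would be valuable to know the least $k$ for which $k$-determination is undecidable.

Third, the definition of $k^*$ ranges over all finite value sets, as is appropriate when only the graph is assumed. If the value sets are fixed in advance, then determination is a sentence of real algebra and is decidable (Tarski [1951]). Theorem 1 therefore implies that no computable function of the graph bounds the number of values needed to exhibit underdetermination. The complexity of the problem with fixed value sets is not settled here.

## Appendix A

### A1. Patch Systems

A *network* is a finite connected undirected graph with node set $I$. An *assignment* $T$ gives each link $e$ a positive integer dimension $n_e$, and each node $i$ a real array $T_i$ with one index $j_e\in\{1,\dots,n_e\}$ for each link $e$ at $i$.

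For $F\subseteq I$, a link is *internal* to $F$ if both its ends lie in $F$. The *boundary* $\partial F$ is the set of links with exactly one end in $F$. The contraction $T_F$ is the sum of $\prod_{i\in F}T_i$ over the indices of the internal links. It is an array indexed by the links in $\partial F$. In particular, $T_I$ is a number.

**Definition 1:** A *patch system* is a network with a family of non-empty connected node sets, called patches, that cover $I$ and have pairwise distinct boundaries. It has *width* at most $q$ if $|\partial F|\le q$ for every patch $F$. It has *bulk* at most $D$ if every patch has at most $D$ nodes, and every node lies in at most $D$ patches and on at most $D$ links.

**Definition 2:** A patch system is *rigid* if $T^0_I=T^1_I$ whenever $T^0,T^1$ are assignments with the same dimensions such that $T^0_F=T^1_F$ for every patch $F$.

### A2. Previous Results

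**Proposition 1 (Slobodskoi [1981]; see Bridson and Wilton [2015], Theorem 2.1):** There is a finitely presented group $\Gamma$ such that the set of words having non-trivial image in some finite quotient of $\Gamma$ is recursively enumerable but not recursive.

Call a word *invisible* if its image in every finite quotient of $\Gamma$ is trivial. By Proposition 1, the set of invisible words is not recursively enumerable.

**Proposition 2 (Malcev [1940]):** In a finitely generated group of invertible real matrices, every non-identity element has non-trivial image in some finite quotient.

Hence an invisible word acts as the identity in every finite-dimensional real representation of $\Gamma$.

**Proposition 3 (Meek [1995]):** Every causal graph has a strictly positive, faithful model with binary variables.

### A3. Conventions

A *fair sign* is uniform on $\{-1,1\}$. I write $u\approx v$ to mean that $u=v\nu$, where $\nu$ is a fresh independent *noise sign* with mean $1/2$. The identity matrix is $\mathbf 1$. An *involution* is an element whose square is the identity, and may itself be the identity.

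## Appendix B

### B1. Faithfulness

**Lemma 1:** If two models on $G$ agree on all studies of at most $k$ variables but disagree on the effect of $x$ on $y$, then two faithful models do so.

**Proof:** Give each variable an extra binary coordinate. In both models, generate these coordinates independently of the old ones, using the model of Proposition 3. The studies still agree and the effects still differ. Any conditional independence among the enlarged variables entails the corresponding independence among the extra coordinates, and so is entailed by $G$. ∎

### B2. Proof of Theorem 2

Number the nodes $1,\dots,n$. I first define a graph $G_0$ whose variables are classed as *heavy*, *sealed*, or *light*. A *source* is a variable without parents.

1. For each link $e$ there is a heavy source $z_e$. For each patch $F$ there are $q-|\partial F|$ further heavy sources. These, together with the $z_e$ for $e\in\partial F$, form the *key* $K_F$. The keys are distinct sets, each with exactly $q$ members.
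2. For each patch $F$ and each $i\in F$ there is a sealed source $h_{iF}$, and a light variable $c_{iF}$ with parents $K_F\cup\{h_{iF}\}$.
3. For each node $i$ there is a sealed source $b_i$ and a sealed variable $a_i$. The parents of $a_i$ are $b_i$, the variable $a_{i-1}$ if $i>1$, and $c_{iF}$ and the members of $K_F$ for all $F\ni i$. The treatment $x$ is light and has the single parent $a_n$.
4. For each node $i$, order the patches containing $i$, and form a directed chain of light variables $m_{iF}$ that starts from $x$. The parents of $m_{iF}$ are $h_{iF}$ and its predecessor $m^-_{iF}$ in the chain. Write $m_i$ for the last member of the chain.
5. For each node $i$ there is a light variable $f_i$ with parents $m_i$, $b_i$, and the $z_e$ for links $e$ at $i$.
6. There are light variables $y_1,\dots,y_n$, where $y_i$ has parents $y_{i-1}$ and $f_i$, and $y_0$ means $x$. The outcome is $y=y_n$.

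To obtain $G$, replace each heavy variable by a block of $L$ variables and each sealed variable by a block of $(q+1)L$ variables. Light variables are blocks of size one. Make each block a complete acyclic graph. For each edge of $G_0$, draw all edges from the first block to the second.

The number of parents in $G_0$ is bounded in terms of $q$ and $D$. So we may choose $C_0\ge 1+D(D+2)$, depending only on $q$ and $D$, such that no variable of $G$ has more than $C_0L$ parents.

Grouping the variables of each block turns a model on $G$ into a model on $G_0$. Part 1 of the theorem therefore follows from the next lemma.

**Lemma 2:** Suppose the patch system is rigid. If two models on $G_0$ agree on every study consisting of at most $q$ heavy and at most $C_0$ light variables, then they agree on $P(y\mid do(x))$.

**Proof:** In either model, define

$$\mu_{iF}(m_{iF}\mid m^-_{iF})=\sum_{h_{iF}}P(h_{iF})\,P(m_{iF}\mid m^-_{iF},h_{iF}),$$

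$$\varphi_i(f_i\mid z,m_i)=\sum_{b_i}P(b_i)\,P(f_i\mid (z_e)_{e\ni i},b_i,m_i),$$

$$\Psi(f\mid m)=\sum_z\prod_eP(z_e)\prod_i\varphi_i(f_i\mid z,m_i).$$

Once the factor for $x$ is deleted, the variables $a_i$ and $c_{iF}$ sum out. This leaves

$$P(y\mid do(x))=\sum_{m,f,y_1,\dots,y_{n-1}}\Psi(f\mid m)\prod_{F}\prod_{i\in F}\mu_{iF}(m_{iF}\mid m^-_{iF})\prod_iP(y_i\mid y_{i-1},f_i). \tag{2}$$

The two models agree on each $P(z_e)$ and each $P(y_i\mid y_{i-1},f_i)$. It remains to show that they agree on the $\mu_{iF}$ and on $\Psi$.

*Step 1: the mediators.* Fix $i\in F$ and drop subscripts. The only children of $h$ are $c$ and $m$, and

$$\sum_hP(h)\,P(c\mid K,h)\,P(m\mid m^-,h)=P(c\mid K)\,\pi(m\mid m^-,c,K),$$

where

$$\pi(m\mid m^-,c,K)=\sum_hP(h\mid c,K)\,P(m\mid m^-,h).$$

So summing out $h$ gives a model on the graph in which $h$ is removed and $m$ has parents $m^-$, $c$, and $K$. This graph is acyclic, since $c$ and the members of $K$ are not descendants of $m$. Hence $\pi$ is the observational conditional distribution of $m$ given $m^-,c,K$, and the two models agree on it. Averaging $\pi$ against $P(c,K)$ gives $\mu$, so they agree on $\mu$.

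*Step 2: the patches.* Fix a patch $F$. Let $U_F$ consist of $K_F$, $x$, and, for every $i\in F$, the variables $c_{iF}$, $f_i$, and the whole chain belonging to $i$. It has $q$ heavy members and at most $1+D(D+2)$ light ones.

Sum out $h_{iF}$ for all $i\in F$, as in Step 1. Then replace each factor $\pi_{iF}$, for $i\in F$, by the uniform distribution. Call the resulting distribution $\tilde P$. The replacement multiplies the old distribution by a function of $U_F$ on which the two models agree. So they agree on $\tilde P(U_F)$.

Under $\tilde P$, each $m_{iF}$ with $i\in F$ is a source. The ancestors of $m_i$ now lie among $m_{iF}$, the later members of its chain, and their sources $h_{iF'}$. Consequently $(m_i)_{i\in F}$ is independent of all the $z_e$ and $b_i$, and

$$\tilde P\big((f_i)_{i\in F}\mid (z_e)_{e\in\partial F},(m_i)_{i\in F}\big)=\sum_{(z_e):\,e\text{ internal}}\ \prod_{e\text{ internal}}P(z_e)\prod_{i\in F}\varphi_i. \tag{3}$$

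*Step 3: rigidity.* Fix values for all the $f_i$ and $m_i$. In each model define an assignment, indexed by the values of the $z_e$, by

$$T_i=\varphi_i(f_i\mid z,m_i)\prod_{e\ni i}P(z_e)^{1/2}.$$

Then $T_F$ is (3) multiplied by $\prod_{e\in\partial F}P(z_e)^{1/2}$. So the two assignments agree on every patch. By rigidity they agree on $T_I=\Psi(f\mid m)$, and (2) finishes the proof. ∎

**Lemma 3:** Let $T^0,T^1$ be assignments with the same dimensions that agree on every patch. There are models $P^0,P^1$ on $G_0$ that agree on every study consisting of all the light variables and at most $q$ heavy ones. In these models $y$ is a sign, $x$ has a sign coordinate $\xi$, and for some $\kappa>0$,

$$E^\theta[y\mid do(x)]=\kappa\,\xi\,T^\theta_I\qquad(\theta=0,1). \tag{4}$$

**Proof:** After multiplying all arrays by a common positive number, assume that their entries lie in $[-1,1]$.

*The models.* All coordinates of sources are independent. The variable $z_e$ has a uniform index $j_e\in\{1,\dots,n_e\}$ and a fair sign $\zeta_e$. For each $F$ and $i\in F$, every $u\in K_F$ also has a fair sign $r_{uiF}$. Put $r_{iF}=\prod_{u\in K_F}r_{uiF}$. The $h_{iF}$ and $b_i$ are fair signs, and

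$$c_{iF}\approx r_{iF}h_{iF}.$$

The variable $a_i$ has coordinates $a_{i1},\dots,a_{ii}$, where

$$a_{ii}\approx b_i\prod_{F\ni i}r_{iF}c_{iF},\qquad a_{ii'}\approx a_{i-1,i'}\quad(i'<i).$$

The treatment has coordinates $x_i\approx a_{ni}$ and an independent fair sign $\xi$. Let

$$m_{iF}\approx m^-_{iF}h_{iF},$$

where the first member of chain $i$ uses $x_i$ in place of $m^-_{iF}$.

Put $\eta_i=b_im_i$. On substituting the displayed equations, $b_i$ and each $r_{iF}$ and $h_{iF}$ cancel. So $\eta_i$ is a product of independent noise signs, and its mean $\lambda_i$ is positive. In model $\theta$, let $f_i$ be a sign whose mean, given its parents, is

$$\tfrac14(\lambda_i-b_im_i)\,T^\theta_i(j)\prod_{e\ni i}\zeta_e.$$

Finally let $y_1\approx\xi f_1$ and $y_i\approx y_{i-1}f_i$ for $i>1$. All these conditional distributions are strictly positive, and only those of the $f_i$ depend on $\theta$.

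*The effect.* Under an intervention on $x$, the $b_i$ are fair signs independent of one another, of the mediators, and of the $z_e$. So each factor $\lambda_i-b_im_i$ averages to $\lambda_i$. Each $\zeta_e$ occurs twice in the product over all nodes. This gives (4), with $\kappa=8^{-n}\prod_i\lambda_i/\prod_en_e$ for the rescaled arrays.

*The studies.* Let $Z$ be a set of at most $q$ heavy variables. Let $O$ consist of $Z$, $x$, and all the $c_{iF}$ and $m_{iF}$. The distribution of $O$ does not depend on $\theta$, and the $y_i$ are generated from $\xi$ and the $f_i$ in the same way in both models. The joint distribution of a family of signs is determined by the expectations of its subproducts. So it suffices to show that $E^\theta[\prod_{i\in A}f_i\mid O]$ is independent of $\theta$ for every non-empty $A\subseteq I$.

For each $i$, collect into one group the signs $r_{uiF}$, $h_{iF}$, $c_{iF}$, $m_{iF}$, $b_i$, $x_i$, and the $i$th coordinates of $a_i,\dots,a_n$. These groups are independent of one another and of $(j,\zeta,\xi)$. Therefore

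$$E^\theta\Big[\prod_{i\in A}f_i\,\Big|\,O\Big]=4^{-|A|}\prod_{i\in A}E[\lambda_i-\eta_i\mid O]\ \cdot\ E\Big[\prod_{i\in A}\Big(T^\theta_i(j)\prod_{e\ni i}\zeta_e\Big)\,\Big|\,Z\Big]. \tag{5}$$

*Claim:* If no patch $F\ni i$ has $K_F\subseteq Z$, then $E[\eta_i\mid O]=\lambda_i$.

To see this, condition on $Z$ and on the noise signs used in group $i$. Each $r_{iF}$ has a factor that is not recorded in $Z$. So the signs $(r_{iF},h_{iF})_{F\ni i}$ and $b_i$ remain independent and fair. The map from them to $(c_{iF},m_{iF})_{F\ni i}$ and $x_i$ is a bijection: the chain and $x_i$ determine the $h_{iF}$, the $c_{iF}$ then determine the $r_{iF}$, and $x_i$ then determines $b_i$. The observed signs in group $i$ are thus uniform whatever the noise signs are. Since $\eta_i$ is a function of the noise signs, the claim follows.

The keys are distinct and have size $q$, so $Z$ contains at most one of them. By the claim, (5) vanishes in both models unless $Z=K_F$ and $A\subseteq F$ for some patch $F$. Two cases remain.

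*Case 1: $A\ne F$.* As $F$ is connected, some internal link $e$ of $F$ has exactly one end in $A$. Its sign $\zeta_e$ occurs once in the last factor of (5), and $z_e\notin Z$. So that factor is zero.

*Case 2: $A=F$.* The last factor of (5) is

$$T^\theta_F\big((j_e)_{e\in\partial F}\big)\prod_{e\in\partial F}\zeta_e\Big/\prod_{e\text{ internal}}n_e,$$

which is independent of $\theta$ by hypothesis. ∎

**Proof of Theorem 2, part 2:** Choose assignments that witness non-rigidity, and apply Lemma 3. Identify the value set of each heavy or sealed variable with a cyclic group. Let its block be uniformly distributed over the tuples whose sum is the value of the variable, and let its children depend on the block only through that sum. Each block then has a strictly positive distribution given its parent blocks. Because blocks are complete graphs, the chain rule yields a model on $G$.

A study of fewer than $(q+1)L$ variables contains no whole sealed block and at most $q$ whole heavy blocks. The measured members of an incomplete block are uniform and independent of everything else that is measured. So the two models agree on the study, by Lemma 3. By (4) they disagree on the effect. ∎

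### B3. Proof of Theorem 3

Fix the group $\Gamma$ of Proposition 1. From a word $w$, I construct a patch system that is rigid if and only if $w$ is invisible.

**Letters.** For each generator of $\Gamma$, introduce two letters. Rewrite the generator as their product, and its inverse as their product in the opposite order. Let $S$ consist of these letters and two more, $s_0$ and $t$. Regard $w$ and the relators of $\Gamma$, which we take to be non-empty, as words over $S$. Put

$$w'=w\,s_0\,w^{-1}s_0,$$

where $w^{-1}$ is $w$ written backwards.

Let $\Sigma_0$ consist of $S$, a new letter $o$, and a barred copy $\bar a$ of each of these letters, with $\bar{\bar a}=a$. Let $\Sigma=\Sigma_0\cup\{\star\}$. These alphabets do not depend on $w$.

**Rules.** A *rule* is an expression $(a,b)\sim(a',b')$ with letters in $\Sigma$. Given $a\in S$, $b\in\Sigma_0$, and a word $u=u_1\cdots u_\ell$ over $S$, the *conjugation* $(a;u;b)$ is the sequence of rules

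$$(a_{i-1},u_i)\sim(u_i,a_i)\qquad(i=1,\dots,\ell),$$

where $a_0=a$, $a_\ell=b$, and all the other $a_i$ are $\star$. Form one list by concatenating:

1. the rules $(s,o)\sim(o,s)$, for $s\in S$;
2. the conjugations $(s;r;s)$, for $s\in S$ and each relator $r$;
3. the conjugation $(t;w';\bar t\,)$.

Number the rules in this list $1,\dots,J-1$. Note that $J\ge3$ and that the pair $(\star,\star)$ never occurs.

**The network.** Form a cycle from $J$ *segments* and $J$ *junction* nodes, with junction $j$ between segments $j$ and $j+1$ (modulo $J$). Segment $j$ consists of links $(j,a)$, one for each $a\in\Sigma$ in a fixed order, with an *ordinary* node between consecutive links. Attach one pendant node to each junction $j<J$.

An *arc* consists of the nodes of the cycle lying between two links, in the forward direction. There are two kinds of patch.

- *Through patches.* For each $a\in\Sigma_0$ and $j<J$, take the arc from $(j,a)$ to $(j+1,a)$ together with the pendant at junction $j$. For each $a\in\Sigma_0$, also take the arc from $(J,a)$ to $(1,\bar a)$.
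- *Rule patches.* If rule $j$ is $(a,b)\sim(a',b')$, take the arc from $(j,a)$ to $(j+1,b)$ and the arc from $(j,a')$ to $(j+1,b')$, both without the pendant.

These patches are connected, cover the network, and are determined by their boundaries. Through patches have two boundary links, and rule patches have three. The bulk is at most $D=2|\Sigma|+4$.

Below, an array at a node of the cycle is read as a matrix whose rows are indexed by the earlier link. At a junction with a pendant, it is a list of such matrices, indexed by the pendant link.

**Lemma 4:** If $w$ is not invisible, there are assignments $T^0,T^1$ that agree on all patches and satisfy $T^1_I=-T^0_I\ne0$.

**Proof:** Let $\Phi$ be a finite quotient of $\Gamma$ in which $w\ne1$. Each generator permutes $\Phi$ by left multiplication. Every permutation is a product of two involutions, since each of its cycles is a product of two reflections. Assign such involutions to the generator's two letters, and let them permute the factors of $(\mathbb R^2)^{\otimes\Phi}$. On the factor indexed by $1\in\Phi$, let $s_0$ exchange the two coordinates and let $t$ negate the second.

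This defines involutions $\rho(s)$ for $s\in S$, of some dimension $N$. Every relator is sent to $\mathbf 1$. The matrix $\rho(w')$ exchanges coordinates in the two distinct factors indexed by $w$ and $1$. It therefore anticommutes with $\rho(t)$. Put $\rho(o)=\mathbf 1$ and $\rho(\bar a)=-\rho(a)$. Every conjugation $(a;u;b)$ in the list now satisfies

$$\rho(u)^{-1}\rho(a)\rho(u)=\rho(b).$$

Attach an involution $\rho_p$ to each link $p$ of the cycle. For $a\in\Sigma_0$, let $\rho_{j,a}=\rho(a)$. If segment $j$ lies between the $i$th and $(i+1)$th rules of a conjugation $(a;u;b)$, let

$$\rho_{j,\star}=\rho(u_i\cdots u_1\,a\,u_1\cdots u_i).$$

Otherwise let $\rho_{j,\star}=\mathbf 1$. If rule $j$ is $(a,b)\sim(a',b')$, we then have

$$\rho_{j,a}\,\rho_{j+1,b}=\rho_{j,a'}\,\rho_{j+1,b'}.$$

Call this matrix $W_j$.

Give the links of the cycle dimension $N$ and the pendant links dimension two. In the following table, $p$ and $p'$ are the links of the cycle immediately before and after the node.

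| Node | $T^0$ | $T^1$ |
|---|---|---|
| Ordinary | $\mathbf 1$ | $\rho_p\rho_{p'}$ |
| Junction $j<J$ | $(\mathbf 1,\ W_j)$ | $(\rho_pW_j\rho_{p'},\ \rho_p\rho_{p'})$ |
| Pendant | $(1,0)$ | $(0,1)$ |
| Junction $J$ | $\mathbf 1$ | $-\rho_p\rho_{p'}$ |

Products under $T^1$ telescope. The rule patch from $(j,a)$ to $(j+1,b)$ contracts to

$$(\rho_{j,a}W_j\rho_{j+1,b},\ \rho_{j,a}\rho_{j+1,b})=(\mathbf 1,W_j),$$

as it does under $T^0$. The same holds for the other rule patch. A through patch contracts to $\rho(a)^2=\mathbf 1$, or at junction $J$ to $-\rho(a)\rho(\bar a)=\mathbf 1$, again as under $T^0$. But $T^0_I=N$ and $T^1_I=-N$. ∎

For the converse we must handle arbitrary arrays, including singular ones. The next lemma isolates the invertible part of a periodic product.

**Lemma 5:** Consider a doubly infinite sequence of composable real matrices with period $\tau$. For integers $p\le p'$, let $M_{p,p'}$ be the product from position $p$ to position $p'$. There are matrices $X_p,Y_p$ and an invertible matrix $\Omega$, possibly of size zero, such that:

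1. $X_pM_{p,p'}=X_{p'}$, $\ M_{p,p'}Y_{p'}=Y_p$, and $X_pY_p=\mathbf 1$;
2. $M_{p,p'}=Y_pX_{p'}$ whenever $p'-p$ is sufficiently large;
3. $X_{p+\tau}=\Omega X_p$, $\ Y_{p+\tau}=Y_p\Omega^{-1}$, and $\operatorname{tr}\Omega=\operatorname{tr}M_{0,\tau}$.

**Proof:** Split $M_{0,\tau}$ into its invertible and nilpotent parts. That is, write $M_{0,\tau}=Y\Omega X+R$, where $XY=\mathbf 1$, $XR=0$, $RY=0$, $\Omega$ is invertible, and $R$ is nilpotent. Define

$$X_p=\Omega^uXM_{u\tau,p}\quad(u\tau\le p),\qquad Y_p=M_{p,v\tau}Y\Omega^{-v}\quad(v\tau\ge p).$$

These do not depend on the integers $u,v$, because $XM_{0,\tau}=\Omega X$ and $M_{0,\tau}Y=Y\Omega$. Parts 1 and 3 follow by substitution. Part 2 follows because $(M_{0,\tau})^i=Y\Omega^iX$ for all large $i$. ∎

**Lemma 6:** If $w$ is invisible, the patch system is rigid.

**Proof:** Let $T^0,T^1$ agree on all patches. In each assignment, contract every pendant into its junction, and unroll the cycle into a periodic sequence of matrices. Its positions are the links $(j,a)$, now with $j\in\mathbb Z$. Lemma 5 gives $M^\theta,X^\theta,Y^\theta,\Omega_\theta$ for $\theta=0,1$, with $\operatorname{tr}\Omega_\theta=T^\theta_I$. For each link $p$ define

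$$g_p=X^0_pY^1_p,\qquad g'_p=X^1_pY^0_p.$$

*Step 1: through patches.* Call a link *free* if its letter is not $\star$. Every free link belongs to a doubly infinite increasing sequence of free links in which consecutive terms bound a through patch. Between any two terms $p<p'$ of this sequence, $M^0_{p,p'}=M^1_{p,p'}$. Hence

$$g_{p'}=X^0_pM^0_{p,p'}Y^1_{p'}=X^0_pM^1_{p,p'}Y^1_{p'}=g_p,$$

and likewise $g'_{p'}=g'_p$. Taking a term $p'$ far to the right of $p$ and a term $p''$ far to the left, Lemma 5.2 gives

$$Y^0_p=M^1_{p,p'}Y^0_{p'}=Y^1_p\,g'_p,\qquad X^0_p=X^0_{p''}M^1_{p'',p}=g_p\,X^1_p. \tag{6}$$

Thus $g_pg'_p=X^0_pY^0_p=\mathbf 1$. By symmetry, $g'_pg_p=\mathbf 1$. So $\Omega_0$ and $\Omega_1$ have the same size, and $g'_p=g_p^{-1}$ at every free link. If the size is zero, both traces vanish and we are done.

*Step 2: rule patches.* Take a rule patch at junction $j$, running from $p$ to $p'$, and consider

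$$X^0_p\,M^1_{p,p'}\,Y^0_{p'}. \tag{7}$$

At least one of $p,p'$ is free. By the corresponding half of (6) and Lemma 5.1, the matrix (7) equals $g_pg'_{p'}$.

On the other hand, the assignments agree on the patch. So $M^1_{p,p'}$ may be computed by using $T^0$ along the arc and $T^1$ at the pendant. Let $H$ be the contraction of the $T^0$ junction array with the $T^1$ pendant array, and let $\alpha,\beta$ be the links of the cycle just before and after the junction. By Lemma 5.1, the matrix (7) equals $X^0_\alpha HY^0_\beta$. This is the same for both rule patches at junction $j$.

The argument also applies with the assignments exchanged. So if rule $j$ is $(a,b)\sim(a',b')$, then

$$g_{j,a}\,g'_{j+1,b}=g_{j,a'}\,g'_{j+1,b'},\qquad g'_{j,a}\,g_{j+1,b}=g'_{j,a'}\,g_{j+1,b'}. \tag{8}$$

*Step 3: the group.* For $a\in\Sigma_0$, Step 1 shows that $g_{j,a}$ has the same value $\gamma(a)$ for all $1\le j\le J$. After a change of basis in the space on which $\Omega_1$ acts, we may assume that $\gamma(o)=\mathbf 1$. Applied to the rules $(s,o)\sim(o,s)$, equation (8) shows that $\gamma(s)$ is an involution for each $s\in S$. Extend $\gamma$ multiplicatively to words over $S$.

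Consider a conjugation $(a;u;b)$. Suppose that $g$ and $g'$ both equal some matrix $B$ at the link carrying $a_{i-1}$. This holds for $i=1$, with $B=\gamma(a)$. By (8), both equal $\gamma(u_i)B\gamma(u_i)$ at the link carrying $a_i$. Induction gives

$$\gamma(b)=\gamma(u)^{-1}\gamma(a)\,\gamma(u). \tag{9}$$

In particular, $\gamma(r)$ commutes with every $\gamma(s)$ when $r$ is a relator. Conjugation therefore defines a representation of $\Gamma$ on the finite-dimensional algebra generated by the $\gamma(s)$, $s\in S$. Since $w$ is invisible, Proposition 2 shows that it acts trivially. So $\gamma(w)$ commutes with $\gamma(s_0)$, and $\gamma(w')=\mathbf 1$. Applying (9) to the last conjugation yields $\gamma(\bar t\,)=\gamma(t)$.

*Step 4: closing the cycle.* The links $(J,\bar t\,)$ and $(J+1,t)$ bound a through patch, and the second is one period after $(1,t)$. By Step 1 and Lemma 5.3,

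$$\gamma(t)=\gamma(\bar t\,)=g_{J+1,t}=\Omega_0\,\gamma(t)\,\Omega_1^{-1}.$$

Thus $\Omega_0$ and $\Omega_1$ are similar, and $T^0_I=T^1_I$. ∎

Theorem 3 follows from Lemmas 4 and 6 and Proposition 1.

### B4. Proofs of Theorem 1 and Corollary 1

Take $D$ from B3, take $C_0$ from Theorem 2 with $q=3$, and put $C=2C_0+3$. Given $k>3C$, let $L=\lfloor(k-C_0)/3\rfloor$. Then

$$3L+C_0\le k,\qquad 4L\ge\tfrac43k-C>k,\qquad C_0L\le Ck.$$

Given a word $w$, apply Theorem 2 to the patch system of B3. If $w$ is invisible, then $k^*\le k$ by Lemma 6. Otherwise $k^*\ge\frac43k-C$ by Lemma 4. An algorithm distinguishing these cases would contradict Proposition 1. This proves Theorem 1.

In the second case $T^1_I=-T^0_I\neq 0$. By (4), changing $\xi$ has opposite effects on the sign of $y$ in the two models. The construction in Lemma 1 makes the models faithful and preserves this fact, as claimed in Section 3.

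Part 1 of the corollary is immediate. For part 2, choose $k>3C$ so large that $rk<\frac43k-C$. The supposed algorithm would then distinguish the two cases.

For part 3, enumerate the words for whose graphs the theory proves a bound $j<\frac43k-C$. By soundness, all these words are invisible. The invisible words are not recursively enumerable, so infinitely many of them are omitted. The size of the graph grows with the length of the word, so the omitted words yield infinitely many triples. ∎

### B5. Proof of Theorem 4

**Lemma 7:** Suppose $G$ contains $x\to v\to y$, and let $z_1,\dots,z_d$ be the parents of $x$. Suppose that $v$ has distinct parents $p_1,\dots,p_d$, other than $x$, such that each $p_i$ either is $z_i$, or is a child of $z_i$ and not a parent of $x$. Then $k^*(G,x,y)=d+2$.

**Proof:** The upper bound is (1). For the lower bound, let the $z_i$ be independent fair signs, and let $p_i\approx z_i$ when $p_i\ne z_i$. Give $x$ coordinates $x_i\approx z_i$ and an independent fair sign $\xi$. Put $\lambda_i=E[x_ip_i]>0$. Define two models by letting $v$ be a sign with conditional mean

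$$\pm\,2^{-d-1}\,\xi\prod_i(\lambda_i-x_ip_i).$$

Let $y\approx v$, and let all other variables be independent fair signs. Then $E[y\mid do(x)]=\pm2^{-d-2}\xi\prod_i\lambda_i$, so the effects differ.

A study of at most $d+1$ variables misses one of the $d+2$ disjoint sets $\{v,y\}$, $\{x\}$, and $\{z_i,p_i\}$. If it misses $\{v,y\}$, the models plainly agree on it. If it misses $x$, averaging over $\xi$ removes their difference. If it misses $\{z_i,p_i\}$, their difference vanishes because $E[x_ip_i\mid x_i]=\lambda_i$. ∎

**Proof of Theorem 4:** Divide $G$ into layers by repeatedly removing all sources. This is a standard device for studying random acyclic graphs (McKay [1989]; Schmid and Sly [2022]). List the variables layer by layer, breaking ties by their labels, and identify each with its position in the list.

At most $n\cdot n!\,2^{\binom n2-\binom u2}$ graphs have a layer of size at least $u$, whereas there are at least $2^{\binom n2}$ graphs in all. So, with probability tending to one, every layer has fewer than $n^{2/3}$ members. Condition on such a division into layers. The only constraints on $G$ are that edges point to later layers, and that each variable beyond the first layer has a parent in the preceding one. Hence the possible edges spanning more than $\Delta=2n^{2/3}$ positions are present independently, each with probability $1/2$.

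With probability $1/2$ we have $y<x$, and then $x$ is not an ancestor of $y$. With probability tending to $1/2$ we have $y-x\ge3n^{0.9}$. It suffices to verify the hypothesis of Lemma 7, with probability tending to one, in the latter case.

First expose the edges out of $x$ and into $y$. With probability tending to one, some $v$ between $x+n^{0.9}$ and $x+2n^{0.9}$ satisfies $x\to v\to y$. Fix the first such $v$.

Next expose the edges into $x$ and $v$. Let $A$ be the set of parents of $x$ that are not parents of $v$. Let $B$ be the set of parents of $v$, other than $x$, that are not parents of $x$. By Hoeffding's inequality, with probability tending to one, for all $r<x$ simultaneously,

$$|\{z\in A:z\ge r\}|=\frac{x-r}{4}+O(n^{2/3}),$$

$$|\{p\in B:p>r+\Delta\}|=\frac{x-r}{4}+\frac{v-x}{2}+O(n^{2/3}).$$

For large $n$, the second quantity exceeds the first by at least $n^{0.9}/4$.

Now go through $A$ from last to first, matching each $z$ to an unused child in $B$ beyond position $z+\Delta$. At every step there are at least $n^{0.9}/4$ unused candidates, and the edges from $z$ to them have not been exposed. The probability that some step fails is at most $n\,2^{-n^{0.9}/4}$. Matching each common parent of $x$ and $v$ to itself completes the hypothesis of Lemma 7. ∎

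## References

Bridson, M. R. and Wilton, H. [2015]: 'The Triviality Problem for Profinite Completions', *Inventiones Mathematicae*, **202**, pp. 839–74.

Hsu, D., Kakade, S. M. and Zhang, T. [2012]: 'A Spectral Algorithm for Learning Hidden Markov Models', *Journal of Computer and System Sciences*, **78**, pp. 1460–80.

Huang, Y. and Valtorta, M. [2006]: 'Pearl's Calculus of Intervention Is Complete', *Proceedings of the Twenty-Second Conference on Uncertainty in Artificial Intelligence*.

Kivva, Y., Novik, A. and Kiyavash, N. [2026]: 'On the Incompleteness of do-calculus for Universal Identifiability', arXiv:2611.08916.

Kocaoglu, M. [2023]: 'Characterization and Learning of Causal Graphs with Small Conditioning Sets', arXiv:2301.09028.

Lee, S. and Bareinboim, E. [2020]: 'Causal Effect Identifiability under Partial-Observability', *Proceedings of Machine Learning Research*, **119**, pp. 5692–701.

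Li, C. T. [2023]: 'Undecidability of Network Coding, Conditional Information Inequalities, and Conditional Independence Implication', *IEEE Transactions on Information Theory*, **69**, pp. 3493–510.

Malcev, A. I. [1940]: 'On Isomorphic Matrix Representations of Infinite Groups', *Matematicheskii Sbornik*, **8**, pp. 405–22.

Mayo-Wilson, C. [2014]: 'The Limits of Piecemeal Causal Inference', *The British Journal for the Philosophy of Science*, **65**, pp. 213–49.

McKay, B. D. [1989]: 'On the Shape of a Random Acyclic Digraph', *Mathematical Proceedings of the Cambridge Philosophical Society*, **106**, pp. 459–65.

Meek, C. [1995]: 'Strong Completeness and Faithfulness in Bayesian Networks', *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*.

Pearl, J. [1995]: 'Causal Diagrams for Empirical Research', *Biometrika*, **82**, pp. 669–88.

Pérez-García, D., Verstraete, F., Wolf, M. M. and Cirac, J. I. [2007]: 'Matrix Product State Representations', *Quantum Information and Computation*, **7**, pp. 401–30.

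Schmid, D. and Sly, A. [2022]: 'On the Number and Size of Markov Equivalence Classes of Random Directed Acyclic Graphs', arXiv:2209.04395.

Shpitser, I. and Pearl, J. [2006]: 'Identification of Joint Interventional Distributions in Recursive Semi-Markovian Causal Models', *Proceedings of the Twenty-First National Conference on Artificial Intelligence*.

Slobodskoi, A. M. [1981]: 'Unsolvability of the Universal Theory of Finite Groups', *Algebra and Logic*, **20**, pp. 139–56.

Slofstra, W. [2019]: 'The Set of Quantum Correlations Is Not Closed', *Forum of Mathematics, Pi*, **7**, e1.

Tarski, A. [1951]: *A Decision Method for Elementary Algebra and Geometry*, Berkeley: University of California Press.

Tikka, S., Hyttinen, A. and Karvanen, J. [2021]: 'Causal Effect Identification from Multiple Incomplete Data Sources: A General Search-Based Approach', *Journal of Statistical Software*, **99**(5).
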